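# On the Sharpness of the Union Bound for Submatrices of Ones in a Noisy Binary Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The significance of a submatrix of 1s in a binary data matrix is usually assessed with a union bound. This paper asks how much is lost by doing so when the entries are independent, with success probabilities that are bounded away from one but otherwise arbitrary. We show that, for every family of submatrices with at most $k$ rows and columns, the best union bound over sub-blocks is sharp up to the deletion of $O(\log k)$ rows and columns. In particular, when an arbitrary $n\times n$ binary matrix is observed through independent bit flips at a fixed rate $p\in(0,1/2]$, the side of its largest square of 1s is within $O(\log\log n)$ of a first moment threshold, with high probability. For cliques in a graph with independent edges, under the same assumption on the probabilities, the corresponding error is bounded in probability. We then ask when the ordinary expected number of squares suffices. If $(3-\sqrt5)/2<p\le 1/2$, it determines the largest square up to two consecutive values, with high probability, for every underlying matrix. If $p<(3-\sqrt5)/2$, there are matrices for which its prediction is wrong by a constant factor, and matrices for which concentration on any given number of consecutive values fails.

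## 1 Introduction

Exploratory analyses of binary data, such as frequent itemset mining and biclustering, search a large matrix for submatrices of 1s. Some of these submatrices arise by chance. To interpret the output of a search one needs to know how large the chance submatrices can be.

When the entries are independent and identically distributed the answer is known. Sun and Nobel [18] showed that the side of the largest square of 1s takes one of two consecutive values, located where the expected number of such squares passes through one. The Bonferroni correction is therefore essentially exact, although it ranges over a vast number of overlapping submatrices.

In applications the entries are rarely identically distributed. Items differ in popularity, samples differ in quality, and the observed matrix may be a noisy copy of a structured one. For an arbitrary matrix observed with noise, Proposition 3 of [18] places the side of the largest square between two constant multiples of $\log n$. It does not say where in this range the answer lies, or whether a first moment calculation can find it.

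This paper answers these questions for independent entries with success probabilities bounded away from one. The expected number of squares can be misleading, because many squares may rely on a common sub-block that is unlikely to appear. Our main result is that this is the only obstruction, up to a logarithmic number of rows and columns. The result holds for every family of target submatrices, and requires no symmetry or block structure. For cliques the logarithm can be removed. We also identify the noise level, $(3-\sqrt5)/2\approx0.382$, above which the obstruction disappears and two-point concentration holds for every underlying matrix.

### 1.1 Overview

Section 2 describes the model and the optimal union bound. Section 3 contains the main result for submatrices, and Section 4 its counterpart for cliques. Section 5 concerns two-point concentration and the noise level. The proofs are given in Sections 6–9.

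## 2 Motivation and Background

### 2.1 Noisy Binary Matrices

Let $Y=\{y_{ij}\}$ be a finite binary matrix with independent entries, and suppose that

$$p_{ij}=P(y_{ij}=1)\le\beta \quad\text{for all } i,j, \tag{1}$$

where $0<\beta<1$. The principal example is the additive noise model

$$Y=X\oplus Z. \tag{2}$$

Here $X$ is an arbitrary non-random binary matrix, $Z$ has independent Bernoulli$(p)$ entries with $0<p\le1/2$, and $\oplus$ is addition modulo two. In this case $p_{ij}\in\{p,1-p\}$, and (1) holds with $\beta=1-p$.

We refer to rows and columns as *lines*, and identify a submatrix with its set $T$ of lines. Its entries are denoted by $Y[T]$. We allow $T$ to have no rows or no columns, in which case $Y[T]$ is empty. Let $M(Y)$ be the side of the largest square submatrix of 1s in $Y$.

### 2.2 The Optimal Union Bound

Let $\pi(T)$ be the probability that every entry of $Y[T]$ is 1. For a family $\mathcal H$ of submatrices, write $\pi(\mathcal H)=\sum_{T\in\mathcal H}\pi(T)$.

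**Definition:** A set $K$ *avoids* $\mathcal H$ if it contains no member of $\mathcal H$. The family $\mathcal H$ *covers* a family $\mathcal F$ if no member of $\mathcal F$ avoids $\mathcal H$. Let

$$\tau(\mathcal F)=\min\{\pi(\mathcal H):\mathcal H\text{ covers }\mathcal F\}.$$

This is the covering quantity of Kahn and Kalai [9] and Talagrand [19], restricted to covers by submatrices. Clearly

$$P(\text{some member of }\mathcal F\text{ is all 1s})\le\tau(\mathcal F)\le\pi(\mathcal F). \tag{3}$$

Thus $\tau(\mathcal F)$ is a valid significance value, and is the best one obtainable from a union bound over sub-blocks.

**Definition:** The *defect* $d(\mathcal F)$ is the least number of lines that must be deleted from some member of $\mathcal F$ to leave a submatrix of $Y$ with no 0s.

The defect is a random variable. It vanishes exactly when the event in (3) occurs.

## 3 Largest Submatrices of 1s: Arbitrary Entry Probabilities

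Our first result is a converse of (3). Here and below, $C$ denotes an absolute constant whose value may differ between statements.

**Theorem 1.** *Let $Y$ have independent entries satisfying (1). Let $\mathcal F$ be a family of submatrices, each having at most $k$ lines, where $k\ge2$, and let $0<\delta\le1/2$. If $\tau(\mathcal F)\ge\delta$, then with probability at least $1-\delta$,*

$$d(\mathcal F)\le\frac{C}{1-\beta}\,\ln\frac k\delta .$$

The bound does not involve the dimensions of $Y$, and no lower bound on the $p_{ij}$ is needed. In statistical terms, if no union bound over sub-blocks makes a pattern significant at level $\delta$, then a slightly trimmed copy of the pattern appears by chance with probability at least $1-\delta$. The proof is given in Section 7.

**Definition:** Let $\tau_k$ be the value of $\tau$ for the family of all $k\times k$ submatrices, and let $\kappa$ be the largest $k\ge0$ such that $\tau_k\ge1/2$.

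**Corollary 1.** *Let $Y$ be $n\times n$, with $n\ge3$ and independent entries satisfying (1), and let $0<\delta\le1/2$. With probability at least $1-\delta$,*

$$|M(Y)-\kappa|\le\frac{C}{1-\beta}\,\ln\frac{\ln n}{(1-\beta)\delta}.$$

*In particular, in model (2) with $p$ fixed, $M(Y)=\kappa+O(\ln\ln n)$ with probability tending to one, uniformly in $X$.*

**Proof of Corollary 1:** Let $k$ be the largest integer with $\tau_k\ge\delta/2$. Then $\kappa\le k$, and $P(M(Y)>k)<\delta/2$ by (3). We may suppose that $k\ge1$.

Let $R=C(1-\beta)^{-1}\ln(4k/\delta)$. By Theorem 1, $M(Y)\ge k-R$ with probability at least $1-\delta/2$. It then follows from (3) that $\kappa\ge k-R$. Thus $|M(Y)-\kappa|\le R$ with probability at least $1-\delta$. Finally, $\delta/2\le n^{2k}\beta^{k^2}$ gives $k\le2(1-\beta)^{-1}\ln(2n/\delta)$. ■

**Remark:** The linear programming relaxation of $\tau_k$ lies between $P(M(Y)\ge k)$ and $\tau_k$. The same proof therefore applies to the threshold defined from the relaxation. We make no claim that either threshold can be computed in polynomial time.

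The closest earlier work on inhomogeneous matrices is that of Doležal, Hladký and Máthé [7]. They sample the rows and columns from a fixed kernel with essential supremum in $(0,1)$, and determine $M(Y)$ up to a factor $1+o(1)$. In Corollary 1 the probabilities may vary arbitrarily with $n$, and the error is additive. The distinction matters: Section 9.2 shows that $O(\ln n)$ exceptional lines can alter first moment calculations at leading order.

Theorem 1 is related to the Kahn–Kalai conjecture [9]. This was proved in fractional form by Frankston *et al.* [8] and in full by Park and Pham [17]; see [16, 6] for unequal probabilities. These theorems apply to all increasing events, but they require the probabilities to be multiplied by a large constant times a logarithm. In the present setting even a constant multiplier changes $M(Y)$ at leading order. Theorem 1 leaves the probabilities unchanged. Mossel *et al.* [14] obtain first moment characterizations up to factors $1+o(1)$ for a different problem, the recovery of a subgraph planted in a homogeneous random graph.

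### 3.1 Dependence on the Size of the Submatrices

Some dependence on $k$ is necessary in Theorem 1.

**Proposition 1.** *There are matrices with all $p_{ij}=1/2$, and families $\mathcal F_j$ of $j\times j$ submatrices, such that $\tau(\mathcal F_j)=1$ and $P(d(\mathcal F_j)\ge\log_2\ln j-2)\to1$ as $j\to\infty$.*

**Proof of Proposition 1:** Take $j$ rows, and $j$ groups of $2^j$ columns. A member of $\mathcal F_j$ consists of all the rows and one column from each group. If $T$ has $b$ columns, a uniformly chosen member contains $T$ with probability at most $2^{-jb}\le\pi(T)$. Hence every cover has weight at least one, and $\{\emptyset\}$ attains this value.

Delete a fixed set of $u=\lfloor\log_2\ln j\rfloor-2$ rows. Each group independently has no all-1s column in the remaining rows with probability $(1-2^{u-j})^{2^j}\ge j^{-1/2}$. By Chernoff's bound there are at least $\sqrt j/2>u$ such groups, except with probability $e^{-\sqrt j/8}$. A union bound over the at most $j^u$ sets of rows shows that $d(\mathcal F_j)>u$ with probability tending to one. ■

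We do not know the correct order between $\ln\ln k$ and $\ln k$ in Theorem 1, nor the optimal error in Corollary 1.

## 4 Largest Cliques

Now let $Y$ be a graph with independent edges, each present with probability at most $\beta$. For a vertex set $T$, let $\pi(T)$ be the probability that $T$ is a clique. Define $\tau(\mathcal F)$ and $d(\mathcal F)$ as before, with vertices in place of lines. In this setting the size of the target sets plays no role.

**Theorem 2.** *Let $\mathcal F$ be any family of vertex sets, and let $0<\delta\le1/2$. If $\tau(\mathcal F)\ge\delta$, then with probability at least $1-\delta$,*

$$d(\mathcal F)\le\frac{C}{1-\beta}\,\ln\frac1{(1-\beta)\delta}.$$

The proof is given in Section 8. Let $\omega(Y)$ be the clique number of $Y$. Define $\kappa$ as above, using the families of all $k$-element vertex sets. The argument for Corollary 1 gives the following result.

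**Corollary 2.** *For $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$|\omega(Y)-\kappa|\le\frac{C}{1-\beta}\,\ln\frac1{(1-\beta)\delta}.$$

For example, keep each edge of an arbitrary graph independently with probability $1/2$. The clique number of the resulting graph differs from its first moment threshold by a quantity with an exponential tail, uniformly over all graphs.

Bollobás and Erdős [5] and Matula [12] located the clique number up to two values when all edge probabilities are equal. Bogerd, Castro and van der Hofstad [4] did so for a class of rank-one models. For a fixed graphon bounded away from zero and one, the leading term was found in [7]. McKinley [13] studied graphons approaching one, which lie outside our assumptions. Corollary 2 gives a wider window than [5, 12, 4], but requires no structure of the edge probabilities.

The proof of Theorem 2 also shows that the logarithm in the Park–Pham theorem is unnecessary for properties generated by cliques.

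**Proposition 2.** *Let $\mathcal F$ be a non-empty family of subsets of $[n]$, each of size at least two. Let $\theta$ be the edge probability at which $G(n,\theta)$ has a clique in $\mathcal F$ with probability $1/2$. Then $\tau(\mathcal F)\le1/2$ when every edge probability equals $\theta/C$.*

## 5 Two-Point Concentration and the Noise Level

We return to $n\times n$ matrices, and ask when the ordinary first moment is enough.

**Definition:** Let $U_k$ be the number of $k\times k$ submatrices of 1s in $Y$, and let $\mu_k=EU_k$. Let $h$ be the largest $k$ such that $\mu_k\ge1/\ln n$.

**Theorem 3.** *Fix $0<\alpha\le\beta<1$ with $\beta^2<\alpha$. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and every $n\times n$ matrix $Y$ with independent entries and $\alpha\le p_{ij}\le\beta$,*

$$\max_{k\ge1}\left|P(M(Y)<k)-e^{-\mu_k}\right|\le n^{-c}\qquad\text{and}\qquad P\big(M(Y)\in\{h-1,h\}\big)\ge1-\frac2{\ln n}.$$

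In model (2) the hypothesis reads $(1-p)^2<p$, which is equivalent to

$$p>p^*:=\frac{3-\sqrt5}2 .$$

For $p^*<p\le1/2$, the two-point concentration that Sun and Nobel [18] established for $X=0$ thus holds, with probability tending to one, for every $X$. The next result shows that $p^*$ cannot be lowered.

**Theorem 4.** *Consider model (2) with $0<p<p^*$ fixed.*

*a. There are $c>0$ and $n\times n$ matrices $X_n$ such that $P(M(Y)\le(1-c)h)\to1$.*

*b. For every integer $w\ge1$ there are $c>0$ and $n\times n$ matrices $X_n$ such that, when $n$ is large, $P(M(Y)\in W)\le1-c$ for every set $W$ of $w$ consecutive integers.*

Part (a) shows that the optimization over covers in Corollary 1 cannot be dispensed with. The case $p=p^*$ is not settled here. Both theorems are proved in Section 9.

## 6 Proofs of Preliminary Results

In this section matrices and graphs are treated together. An *element* is a line or a vertex, and a missing edge is called a 0. By continuity, and because $\tau$ increases with the probabilities, we may assume that all probabilities are positive.

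For matrices, let $a(T)$ and $b(T)$ be the numbers of rows and columns of $T$. For graphs, let $a(T)=b(T)=|T|$. In both cases put

$$m(T)=\min\{a(T),b(T)\},\qquad \Gamma(S,T)=a(S\setminus T)\,b(T\setminus S)+a(T\setminus S)\,b(S\setminus T).$$

Let $\lambda=(1-\beta)/2$, so that $\beta\le e^{-2\lambda}$. At least $\Gamma(S,T)/2$ entries or pairs of $S\cup T$ lie in neither $S$ nor $T$. Consequently

$$\pi(S\cup T)\le e^{-\lambda\Gamma(S,T)}\,\frac{\pi(S)\,\pi(T)}{\pi(S\cap T)}. \tag{4}$$

Let $N=k$ for matrices and $N=1/\lambda$ for graphs, and set

$$\ell=\lceil4\ln(N/\delta)\rceil,\qquad r=\lceil2000\,\ell/\lambda\rceil .$$

Note that $\ell\ge6$ and $e^\ell\ge\max\{N^4,4/\delta^2\}$. Theorems 1 and 2 both follow from the implication

$$P(d(\mathcal F)>5r)>\delta\quad\Longrightarrow\quad\tau(\mathcal F)<\delta. \tag{5}$$

### 6.1 From the Second Moment to a Fractional Cover

The first lemma combines two known ideas. One is the planted, truncated second moment argument of Mossel *et al.* [15], which builds on [1, 3, 8]. The other is the choice of a measure of minimum energy, as in Lyons [11].

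**Lemma 1.** *Let $\mathcal F'\neq\emptyset$ and $\mathcal T$ be families of sets. Let $E$ be the event that no $K\in\mathcal F'$ has a subset $T\notin\mathcal T$ for which $Y[T]$ contains all the 0s of $Y[K]$. If $P(E)>\delta$, then there is a function $g\ge0$, supported on members of $\mathcal T$ that are contained in members of $\mathcal F'$, such that*

$$\sum_{T\subseteq K}g(T)\ge1\ \text{ for all }K\in\mathcal F',\qquad\text{and}\qquad\sum_Tg(T)^2\pi(T)\le\frac4{\delta^2}.$$

**Proof of Lemma 1:** For a probability measure $\nu$ on $\mathcal F'$, define

$$\bar\nu(T)=\sum_{K\supseteq T}\nu(K),\qquad \mathcal E(\nu)=\sum_{T\in\mathcal T}\frac{\bar\nu(T)^2}{\pi(T)},\qquad L(Y)=\sum_{K'}\frac{\nu(K')}{\pi(K')}\,\mathbf 1\{Y[K']\text{ is all 1s}\}.$$

Draw $K$ from $\nu$ independently of $Y$. Let $Y^K$ be obtained from $Y$ by setting all of $Y[K]$ to 1. The law of $Y^K$ has density $L$ with respect to that of $Y$, so $P(L(Y^K)\le\delta/2)\le\delta/2$.

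Let $L'$ be the part of the sum $L(Y^K)$ in which $K\cap K'\in\mathcal T$. Then

$$EL'=\sum_{K\cap K'\in\mathcal T}\frac{\nu(K)\nu(K')}{\pi(K\cap K')}\le\mathcal E(\nu).$$

If $Y^K[K']$ is all 1s, then the 0s of $Y[K']$ lie in $Y[K\cap K']$. Hence $L(Y^K)=L'$ on the event $E$. Markov's inequality gives $\delta<\delta/2+2\mathcal E(\nu)/\delta$, so $\mathcal E(\nu)>\delta^2/4$ for every $\nu$.

Now let $\nu$ minimize $\mathcal E$. Differentiating in the direction of the point mass at $K\in\mathcal F'$ gives

$$\sum_{T\in\mathcal T,\ T\subseteq K}\frac{\bar\nu(T)}{\pi(T)}\ge\mathcal E(\nu).$$

The function $g(T)=\bar\nu(T)/(\pi(T)\mathcal E(\nu))$ on $\mathcal T$ has the required properties. ■

Suppose that $P(d(\mathcal F)>5r)>\delta$; we may assume that $\mathcal F\ne\emptyset$. Apply Lemma 1 with

$$\mathcal F'=\{K\setminus D:K\in\mathcal F,\ |D|\le3r\},\qquad\mathcal T=\{T:m(T)\ge2r\}.$$

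The 0s of $Y[T]$ can be removed by deleting $m(T)$ elements, so $d(\mathcal F)>5r$ implies $E$. We obtain a function $g$ satisfying

$$\sum_Tg(T)^2\pi(T)\le e^\ell. \tag{6}$$

It is supported on sets with $m(T)\ge2r$ and, for matrices, $|T|\le k$. To prove (5), it now suffices to construct a family $\mathcal H$ with $\pi(\mathcal H)\le2e^{-\ell}<\delta$ such that

$$\text{each }K\in\mathcal F\text{ avoiding }\mathcal H\text{ has a subset }D\text{ with }|D|\le3r\text{ and }\sum_{T\subseteq K\setminus D}g(T)<1. \tag{7}$$

Indeed, by Lemma 1 no such $D$ exists, so (7) forces $\mathcal H$ to cover $\mathcal F$.

### 6.2 Removing the Heavy Sets

**Definition:** A set $T$ is *heavy* if $g(T)>e^{-4\ell m(T)}$, and *light* if $0<g(T)\le e^{-4\ell m(T)}$.

The next lemma is the main step. Its proof repeatedly selects a set of maximum weighted degree and discards the sets containing it, as in the spread approximation method [10]. The weight is chosen so that, by (4), unions of the selected set with sets that miss several of its elements have small total probability.

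**Lemma 2.** *There is a family $\mathcal H_0$ with $\pi(\mathcal H_0)\le e^{-\ell}$ and the following property. Let $K$ avoid $\mathcal H_0$ and contain a heavy set. Let $a_0$ and $b_0$ be the minima of $a(T)$ and $b(T)$ over heavy $T\subseteq K$. If some heavy $T\subseteq K$ has $a(T)b(T)\le2a_0b_0$, then some set of $r$ elements of $K$ meets every heavy subset of $K$.*

**Proof of Lemma 2:** Let $\epsilon=\lambda/64$. Assign to each heavy set the budget $q(T)=\pi(T)e^{-\epsilon r m(T)/2}$. Fix integers $a_0,b_0\ge2r$, and define

$$\phi(I)=2\epsilon\,a(I)b(I)+\frac\lambda2\,(a_0-a(I))_+\,(b_0-b(I))_+ .$$

Initially, let $\mathcal G$ consist of the heavy sets with $a(T)\ge a_0$ and $b(T)\ge b_0$. Repeat the following steps as long as $\mathcal G$ has a member $T_*$ with $a(T_*)b(T_*)\le2a_0b_0$.

1. Put $Q(I)=\sum_{T\in\mathcal G,\,T\supseteq I}q(T)/\pi(I)$, and choose $I$ to maximize $Q(I)e^{-\phi(I)}$.
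2. If $Q(I)\ge1$, add $I$ to $\mathcal H_0$. Otherwise, add $I\cup T$ to $\mathcal H_0$ for every $T\in\mathcal G$ with $|I\setminus T|\ge r$.
3. Remove from $\mathcal G$ every set containing $I$.

The selected set $I$ lies in a member of $\mathcal G$, so the procedure terminates.

*Claim A: if $Q(I)<1$, then $|I|\ge r$.* We have $r\,m(T_*)\le a(T_*)b(T_*)/2\le a_0b_0$. Therefore

$$e^{-\phi(I)}>Q(T_*)e^{-\phi(T_*)}\ge e^{-5\epsilon a_0b_0}.$$

On the other hand, $|I|<r$ would give $\phi(I)\ge\lambda a_0b_0/8=8\epsilon a_0b_0$.

*Claim B: the weight added in step 2 is at most the budget $\pi(I)Q(I)$ removed in step 3.* This is clear when $Q(I)\ge1$. Otherwise, take $T\in\mathcal G$ with $|I\setminus T|\ge r$. Put $J=I\cap T$, $V=I\cup T$, $u=a(I\setminus J)$ and $v=b(I\setminus J)$. Then

$$\Gamma(I,T)=u\,(b(T)-b(J))+v\,(a(T)-a(J)).$$

Since $a(T)\ge a_0$ and $b(T)\ge b_0$,

$$(a_0-a(J))_+(b_0-b(J))_+-(a_0-a(I))_+(b_0-b(I))_+\le u\,(b_0-b(J))_++v\,(a_0-a(J))_+\le\Gamma(I,T).$$

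Moreover,

$$a(I)b(I)-a(J)b(J)=u\,b(I)+v\,a(I)-uv\ge\tfrac12\big(u\,b(I)+v\,a(I)\big).$$

Combining the last two displays, we find that

$$\begin{aligned}\phi(I)-\phi(J)+\lambda\Gamma(I,T)&\ge\epsilon\big(u\,b(I)+v\,a(I)\big)+\tfrac\lambda2\Gamma(I,T)\\&\ge\epsilon\big(u\,b(V)+v\,a(V)\big)\ \ge\ \epsilon\,|I\setminus J|\,m(V).\end{aligned}$$

Let $z=\epsilon m(V)/2$, so that $z\ge\epsilon r\ge31\ell$. For matrices, $2|I|\le2k\le e^z$. For graphs, $2|I|\le2m(V)=256z/\lambda\le256ze^\ell\le e^z$. As $r\,m(T)\le|I\setminus J|\,m(V)$, inequality (4) now yields

$$\pi(I\cup T)\le\pi(I)\frac{q(T)}{\pi(J)}\,e^{\phi(I)-\phi(J)}e^{-z|I\setminus J|}\le\pi(I)\frac{q(T)}{\pi(J)}\,e^{\phi(I)-\phi(J)}(2|I|)^{-|I\setminus J|}.$$

Sum over $T$ with $J$ fixed, and use the maximality of $I$ in the form $Q(J)e^{\phi(I)-\phi(J)}\le Q(I)$. Summing next over proper subsets $J$ of $I$ bounds the added weight by

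$$\pi(I)Q(I)\left[\Big(1+\frac1{2|I|}\Big)^{|I|}-1\right]\le\pi(I)Q(I).$$

This proves Claim B.

Run the procedure separately for every pair $(a_0,b_0)$. A heavy set $T$ takes part in at most $a(T)b(T)\le e^{2\ell m(T)}$ runs. Since $\epsilon r/2\ge15\ell$, it satisfies $q(T)\le g(T)^2\pi(T)e^{-7\ell m(T)}$. Claim B and (6) give $\pi(\mathcal H_0)\le e^{-4\ell}$.

Finally, let $K$ be as in the statement, and consider the run for its pair $(a_0,b_0)$. Every heavy subset of $K$ is initially in $\mathcal G$, and at least one is eventually removed. Hence there is a first round in which $I\subseteq K$. At the start of this round no heavy subset of $K$ has been removed.

As $K$ avoids $\mathcal H_0$, we have $Q(I)<1$ in this round, and $|I\setminus T|<r$ for every heavy $T\subseteq K$. By Claim A, $|I|\ge r$. Any $r$ elements of $I$ have the required property. ■

## 7 Proof of Theorem 1

Two rows have no entry in common, so (4) gives no gain when two submatrices differ only in their rows. For this reason long, thin submatrices need separate treatment. The following lemma compares submatrices of different shapes.

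**Lemma 3.** *Let $\mathcal G$ be a family of submatrices with at most $k$ lines, and suppose that $\pi(\mathcal G)\le e^w$. There is a family $\mathcal H$ with $\pi(\mathcal H)\le4e^{-w}$ such that, whenever $K$ avoids $\mathcal H$ and contains $S,T\in\mathcal G$,*

$$\lambda\Gamma(S,T)\le4w+|S\triangle T|\ln(2k).$$

**Proof of Lemma 3:** Let

$$Q(J)=\sum_{T\in\mathcal G,\ T\supseteq J}(2k)^{-|T\setminus J|}\,\frac{\pi(T)}{\pi(J)}.$$

Since $(1+1/(2k))^k\le2$, we have $\sum_J\pi(J)Q(J)\le2e^w$. Put into $\mathcal H$ all $J$ with $Q(J)>e^{2w}$. These have total weight at most $2e^{-w}$.

Next add $S\cup T$ for every pair $S,T\in\mathcal G$ that violates the stated inequality and has $Q(S\cap T)\le e^{2w}$. By (4), these unions have total weight at most

$$e^{-4w}\sum_{S\in\mathcal G}\pi(S)\sum_{J\subseteq S}(2k)^{-|S\setminus J|}\,e^{2w}\le2e^{-w}.$$

A set containing a violating pair contains a member of $\mathcal H$ of one of the two kinds. ■

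**Proof of Theorem 1:** For integers $x\ge\ell$, let $\mathcal G_x=\{T:g(T)>e^{-x}\}$. By (6), $\pi(\mathcal G_x)\le e^{3x}$. Let $\mathcal H$ be the union of $\mathcal H_0$ and the families obtained by applying Lemma 3 to each $\mathcal G_x$ with $w=3x$. Then $\pi(\mathcal H)\le2e^{-\ell}$.

Fix $K\in\mathcal F$ avoiding $\mathcal H$. For subsets $S,T$ of $K$ belonging to $\mathcal G_x$,

$$\lambda\Gamma(S,T)\le12x+\ell\,|S\triangle T|. \tag{8}$$

We verify (7) in three steps, using the fact that

$$K\text{ has at most }(k+1)^{x/(4\ell)}\le e^{x/4}\text{ subsets of size at most }x/(4\ell). \tag{9}$$

**Step 1: $r$ lines meet all heavy subsets of $K$.** We may assume that $K$ has a heavy subset. Let $a_0,b_0$ be as in Lemma 2, and choose heavy $S,T\subseteq K$ with $a(S)=a_0$ and $b(T)=b_0$. By Lemma 2, it suffices to exclude the possibility that $b(S)>2b_0$ and $a(T)>2a_0$.

In that case, let $\Delta=\max\{a(T),b(S)\}$. Both $a(T)$ and $b(S)$ exceed $4r$, so

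$$\Gamma(S,T)\ge a(T)b(S)/4\ge r\Delta.$$

Also $S,T\in\mathcal G_{4\ell\Delta}$ and $|S\triangle T|\le4\Delta$. Then (8) gives $\lambda r\le52\ell$, contrary to the choice of $r$.

**Step 2: $2r$ lines meet all branching sets.** Call a set $B$ of columns *branching* if, for some integer $x>4\ell|B|$, at least $e^{x/2}$ members of $\mathcal G_x$ contained in $K$ have column set $B$. Such a set has at least $2r$ elements. Branching sets of rows are defined in the same way.

Let $B$ and $B'$ be branching column sets, with associated integers $x\ge x'$. Choose $T'\in\mathcal G_{x'}\subseteq\mathcal G_x$ contained in $K$ with column set $B'$, and let $A'$ be its row set. By (9), some $T\in\mathcal G_x$ contained in $K$ has column set $B$ and a row set $A$ satisfying

$$\Delta:=|A\triangle A'|>\frac x{4\ell}>\max\{|B|,|B'|\}.$$

Suppose that $|B\setminus B'|$ and $|B'\setminus B|$ are both at least $r$. Then $\Gamma(T,T')\ge r\Delta$ and $|T\triangle T'|\le3\Delta$, so (8) gives $\lambda r\le51\ell$. This is again a contradiction.

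Thus if $B_0$ is a smallest branching column set, then $|B_0\setminus B|<r$ for every branching column set $B$. Any $r$ columns of $B_0$ meet all of them. The same argument applies to rows.

**Step 3: the remaining sets have total $g$-value less than one.** Let $D$ consist of the at most $3r$ lines chosen above. Suppose that $T\subseteq K\setminus D$ and $g(T)>0$. Let $x$ be the integer with $e^{-x}<g(T)\le e^{1-x}$.

As $T$ is light, $m(T)<x/(4\ell)$. For a given $x$, (9) leaves at most $e^{x/4}$ possibilities for the shorter side of $T$. That side is not branching, so it is shared by fewer than $e^{x/2}$ members of $\mathcal G_x$ contained in $K$. Therefore

$$\sum_{T\subseteq K\setminus D}g(T)\le\sum_{x>4\ell}e^{x/4}e^{x/2}e^{1-x}<1.$$

This establishes (7), and hence (5). ■

## 8 Proof of Theorem 2

For graphs the light sets can be controlled without deleting any vertices.

**Lemma 4.** *Let $g\ge0$ be any function on non-empty vertex sets that satisfies (6). There is a family $\mathcal H_1$ with $\pi(\mathcal H_1)\le e^{-\ell}$ such that, if $K$ avoids $\mathcal H_1$, the sum of $g(T)$ over light $T\subseteq K$ is less than one.*

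**Proof of Lemma 4:** Fix integers $t\ge1$ and $x>4\ell$. Let $\mathcal G$ be the family of $t$-element sets with $g(T)>e^{-xt}$. Put $w=3x$ and $R=\lceil100w/\lambda\rceil$. By (6), $\pi(\mathcal G)\le e^{wt}$.

Let $Q(J)=\sum_{T\in\mathcal G,\,T\supseteq J}\pi(T)/\pi(J)$. Then $\sum_J\pi(J)Q(J)\le2^te^{wt}$. Put into $\mathcal H_1$ all $J$ with $Q(J)>e^{3wt}$. Their total weight is at most $e^{-wt}$.

For a sequence $T_1,\dots,T_j$ in $\mathcal G$, write $V_i=T_1\cup\dots\cup T_i$ and $J_i=T_i\cap V_{i-1}$, with $V_0=\emptyset$. Add $V_j$ to $\mathcal H_1$ whenever

$$T_i\not\subseteq V_{i-1}\ \text{ and }\ Q(J_i)\le e^{3wt}\ \text{ for all }i,\qquad\text{and}\qquad |V_{j-1}|<Rt\le|V_j|.$$

Such a sequence has $j\le Rt$.

The ratio $\pi(T_i)/\pi(J_i)$ is the product of the edge probabilities over the pairs in $T_i$ that meet $T_i\setminus V_{i-1}$. These sets of pairs are disjoint for different $i$, and together contain at most $t|V_j|$ pairs. At least $\binom{|V_j|}2-t|V_j|\ge R^2t^2/4$ pairs of $V_j$ remain. Hence

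$$\pi(V_j)\le e^{-\lambda R^2t^2/4}\prod_{i=1}^j\frac{\pi(T_i)}{\pi(J_i)}.$$

Given $T_1,\dots,T_{i-1}$, there are at most $(eR)^t$ choices of $J_i$. The sum of the $i$th factor over admissible $T_i$ is therefore at most $(eRe^{3w})^t$. Since $w\ge\max\{1,\ln(1/\lambda)\}$, we have $1+\ln R+3w\le10w$, whereas $\lambda R/4\ge25w$. The added unions thus have total weight at most

$$2\exp\{Rt^2(1+\ln R+3w-\lambda R/4)\}\le e^{-wt}.$$

Carrying out the construction for all $t$ and $x$ gives $\pi(\mathcal H_1)\le\sum_{t\ge1}\sum_{x>4\ell}2e^{-3xt}\le e^{-\ell}$.

Suppose that $K$ avoids $\mathcal H_1$. The members of $\mathcal G$ inside $K$ have a union of size less than $Rt$, since otherwise a sequence of the kind above could be selected greedily. There are consequently at most $(eR)^t$ of them.

Every light $t$-element set satisfies $e^{-xt}<g(T)\le e^{-(x-1)t}$ for some integer $x>4\ell$. As $R\le301x/\lambda\le301xe^{x/4}$, the sum in the lemma is at most

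$$\sum_{t\ge1}\sum_{x\ge25}\big(301e^2\,x\,e^{-3x/4}\big)^t<1.\qquad■$$

**Proof of Theorem 2:** Take $\mathcal H=\mathcal H_0\cup\mathcal H_1$, and let $K\in\mathcal F$ avoid $\mathcal H$. If $K$ has heavy subsets, a smallest one satisfies $a(T)b(T)=a_0b_0$. Lemma 2 then provides $r$ vertices meeting all of them. Together with Lemma 4 this gives (7), and hence (5). ■

**Proof of Proposition 2:** Work at edge probability $\theta/2$, with $\beta=\delta=1/2$, so that $\ell$ is an absolute constant. Apply Lemma 1 with $\mathcal F'=\mathcal F$ and $\mathcal T=\{T:|T|\ge2\}$. By Lemma 4, the heavy sets together with $\mathcal H_1$ cover $\mathcal F$.

Now multiply the edge probability by $e^{-20\ell}$. The weight of a heavy set $T$ becomes at most $\pi(T)e^{-10\ell|T|}\le g(T)^2\pi(T)e^{-4\ell}$. The weight of the cover becomes at most $e^{-3\ell}+e^{-\ell}<1/2$. ■

## 9 Proofs of Theorems 3 and 4

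### 9.1 Proof of Theorem 3

Throughout this subsection $n$ is large, and $c$ denotes a positive constant depending only on $\alpha$ and $\beta$. Since $\beta^2<\alpha$, we may choose $\gamma$ with $1/\ln(1/\beta)<\gamma<2/\ln(1/\alpha)$. Let $k_0=\lceil\gamma\ln n\rceil$. Then

$$\mu_k\ge\big((n/k)^2\alpha^k\big)^k\ge n^c\quad\text{for }1\le k\le k_0+1, \tag{10}$$

$$\mu_k\le n^2\beta^{2k-1}\mu_{k-1}\le n^{-c}\mu_{k-1}\quad\text{for }k>k_0. \tag{11}$$

Let $\Delta_k$ be the sum of $\pi(K\cup K')$ over ordered pairs of distinct $k\times k$ submatrices that share an entry.

**Lemma 5.** *If $k\ge k_0$ and $\mu_k\ge1/n$, then $\Delta_k\le n^{-c}\mu_k\max\{1,\mu_k\}$.*

**Proof of Lemma 5:** Let $u_i$ and $v_j$ be independent, uniformly distributed row and column indices. Put

$$W_{s,t}=E\prod_{i\le s,\ j\le t}p_{u_iv_j},\qquad\theta=W_{k,k}^{1/k^2}\in[\alpha,\beta].$$

Conditioning on the columns expresses $W_{s,t}$ as an $s$th moment. Jensen's inequality, applied to the rows and then to the columns, gives

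$$W_{s,t}\le W_{k,t}^{s/k}\le\theta^{st}\quad\text{for }0\le s,t\le k. \tag{12}$$

Define $\eta>0$ by $\beta=\alpha^{1/2+\eta}$. Then $\beta\le\theta^{1/2}\beta^\eta$.

Let $\rho=n\theta^{k/2}$ and $\bar\mu=\rho^{2k}/k!^2=n^{2k}W_{k,k}/k!^2$. Then $\bar\mu\ge\mu_k\ge1/n$. As $k!^2\ge n$, it follows that $\rho\ge1$.

The event $u_1=u_2$ contributes at most $\beta^kW_{k-1,k}/n$ to $W_{k,k}$. By (12), repeated row or column indices therefore account for a fraction at most

$$\frac{k^2\beta^k}{n\theta^k}\le\frac{k^2\beta^{\eta k}}\rho\le\frac12$$

of $W_{k,k}$. Thus $\bar\mu\le2\mu_k$.

Fix $K$, and consider the submatrices $K'$ having $s$ rows and $t$ columns outside $K$. Here $0\le s,t\le k-1$ and $(s,t)\ne(0,0)$. The entries of $K'$ outside $K$ consist of an $s\times t$ block and $f=s(k-t)+t(k-s)$ further entries. Note that $f/2+st=k(s+t)/2$. By (12),

$$\sum_{K'}\frac{\pi(K\cup K')}{\pi(K)}\le\binom ks\binom kt\frac{n^{s+t}}{s!\,t!}\,\theta^{st}\beta^f\le\binom ks\binom kt\frac{\rho^s}{s!}\,\frac{\rho^t}{t!}\,\beta^{\eta f}. \tag{13}$$

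Let $s^*=\min\{s,k-s\}$, define $t^*$ similarly, and let $G=\max\{1,\bar\mu^{1/2}\}$. We claim that $\rho^s/s!\le Gk^{s^*}$. For $s\le k/2$ this follows from $\rho\le kG^{1/k}$. For $s>k/2$ it follows from $\rho\ge1$ and $\rho^k/k!\le G$.

Moreover, $f\ge k\max\{s^*,t^*\}$. The right side of (13) is therefore at most

$$G^2\big(k^2\beta^{\eta k/2}\big)^{s^*+t^*}.$$

Each pair $(s^*,t^*)$ arises at most four times, and $(0,0)$ does not arise. Since $k^2\beta^{\eta k/2}\le n^{-c}$, summing over $s$, $t$ and $K$ completes the proof. ■

**Proof of Theorem 3:** The inequalities of Harris, Janson and Chebyshev (see [2]) give

$$\exp\Big\{-\frac{\mu_k}{1-\beta^{k^2}}\Big\}\le P(U_k=0)\le\min\Big\{e^{-\mu_k+\Delta_k/2},\ \frac1{\mu_k}+\frac{\Delta_k}{\mu_k^2}\Big\}.$$

Let $c$ be the constant of Lemma 5, and suppose first that $k\ge k_0$. If $1/n\le\mu_k\le n^{c/3}$, then $\Delta_k\le n^{-c/3}$, and the first assertion follows from the two exponential bounds. If $\mu_k>n^{c/3}$ it follows from the Chebyshev bound, and if $\mu_k<1/n$ from Markov's inequality. For $k<k_0$ it follows from (10) and the inequality $P(M(Y)<k)\le P(M(Y)<k_0)$.

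By (10), $h>k_0$. Then (11) gives $\mu_{h-1}\ge n^c/\ln n$, so $P(M(Y)<h-1)\le1/\ln n$ by the first assertion. Finally, $P(M(Y)>h)\le\mu_{h+1}<1/\ln n$. ■

### 9.2 Proof of Theorem 4

Let $w_0=\ln(1/p)$ and $w_1=\ln(1/(1-p))$, and put $\sigma=1-2w_1/w_0$. The condition $p<p^*$ says that $\sigma>0$.

Let $X_n$ have 1s in its first $m$ rows and its first $m$ columns, and 0s elsewhere. Call these $2m$ lines *special*, and call their $m\times m$ intersection the *corner*. The expected number of $k\times k$ submatrices of 1s with $i$ special rows and $j$ special columns is

$$\binom mi\binom mj\binom{n-m}{k-i}\binom{n-m}{k-j}\exp\{-w_1k^2-(w_0-w_1)(k-i)(k-j)\}. \tag{14}$$

**Proof of (a):** Let $m=\lfloor x\ln n\rfloor$, where $x>0$ is a small constant. Write $k=\lceil(2/w_0+\xi)\ln n\rceil$, $i=u\ln n$ and $j=v\ln n$, with $0\le\xi,u,v\le x$. Uniformly in these parameters, the logarithm of (14) equals

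$$\big(-2\xi+\sigma(u+v)+O(x^2)+o(1)\big)\ln^2n. \tag{15}$$

For $i=j=m$ and $\xi=0.9\sigma x$, this tends to infinity provided $x$ is small. Hence $h\ge(2/w_0+0.9\sigma x)\ln n$.

On the other hand, a union bound shows that, with probability tending to one, the corner contains no square of 1s of side $\lceil\sqrt{\ln n}\,\rceil$. On that event every submatrix of 1s has $u+v\le x+o(1)$. For such $u,v$ and $\xi=0.6\sigma x$, (15) is at most $-0.1\sigma x\ln^2n$. Summing over $i$ and $j$ shows that $M(Y)\le(2/w_0+0.6\sigma x)\ln n$ with probability tending to one.

**Proof of (b):** Let $m$ be a large constant. We use Theorem 1 and Lemma 2 of [18]. They imply that an $n\times n$ matrix of independent Bernoulli$(p)$ entries has, with probability tending to one, a square of 1s of side greater than $s(n)-2$, where

$$s(n)=\frac2{w_0}\big(\ln n-\ln(\ln n/w_0)+1-\ln2\big)+o(1).$$

First condition on the corner of $Y$ being all 1s. Let $n'=\lfloor n(1-p)^m/2\rfloor$. With probability tending to one, at least $n'$ non-special rows have 1s in all the special columns, and at least $n'$ non-special columns have 1s in all the special rows. The entries where these rows and columns meet are independent Bernoulli$(p)$ variables. Thus, with conditional probability tending to one,

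$$M(Y)\ge m+s(n')-2\ge s(n)+\sigma m-5.$$

Next condition on the corner being all 0s. Every submatrix of 1s then has $i=0$ or $j=0$, and for these values (14) is unaffected by the conditioning. When $k=s(n)+O(1)$, Stirling's formula shows that (14) is at most

$$n^{-2(k-s(n))+\sigma m+o(1)}.$$

Thus $M(Y)\le s(n)+\sigma m/2+1$ with conditional probability tending to one.

Each of the two conditioning events has probability at least $p^{m^2}$. If $\sigma m/2-6>w$, no set of $w$ consecutive integers meets both ranges of values. The assertion follows with $c=p^{m^2}/2$. ■
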